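\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\bm{K}}
\newcommand{\yv}{\bm{y}}
\newcommand{\alphav}{\bm{\alpha}}
\newcommand{\fs}{f^\star}
\newcommand{\fS}{\hat f^{\mathrm{SGF}}}
\newcommand{\fI}{\hat f^{\infty}}
\newcommand{\Ot}{\tilde O}
\newcommand{\KR}{K$\ell_\infty$R}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Sgn}{Sign}

\title{Delayed Interpolation in Robust Kernel Regression\\ through Sign Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
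\maketitle

\begin{abstract}
Kernel regression with an $\ell_\infty$ constraint of radius $t$ and kernel sign gradient flow stopped at time $t$ coincide for uncorrelated data, and the second is used as a fast substitute for the first. Both methods fit some of the observations exactly. We ask how many they fit when the data are correlated.

We determine both numbers to leading order for the periodic Gaussian kernel in $p$ dimensions, with $n$ uniform inputs, possibly heavy-tailed noise, and $t=n^b$ for any $b>-1$. For a smooth target, the flow is delayed by a factor $\sqrt n$: at time $t$ it interpolates as many observations as the constrained estimator does at radius $t/\sqrt n$. It thus interpolates none for $b<-1/2$, and a fraction $2^{-p/2}$ as many at $t=1$. For rougher targets the delay can be longer, and we find its exponent.

The two methods nevertheless have asymptotically the same degrees of freedom, so the rule that counts degrees of freedom by interpolated observations fails under early stopping. The proofs rest on a stability bound: replacing an observation moves the entire path by at most $1/n$, up to logarithms.
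\end{abstract}

\section{Introduction}
Regression with the absolute loss passes exactly through some of the observations. A linear model interpolates as many observations as it has parameters \citep{koenker1978}, and \citet{knight2008} found the limiting distribution of their covariates. In kernel quantile regression \citep{takeuchi2006} their number is random. It equals the divergence of the fit, and is used as the degrees of freedom in model selection \citep{li2007}.

\citet{allerbo2023} obtained robust kernel regression by constraining the $\ell_\infty$ norm of the coefficients, \KR, which is dual to kernel median regression without an intercept. He proposed to replace the constraint by early stopping of sign gradient descent, and proved that the small step limit, kernel sign gradient flow, KSGF, equals \KR{} when the kernel matrix is diagonal. The results of \citet{burger2016} and \citet{bungert2021} on one-homogeneous gradient flows give the same equality for diagonally dominant matrices.

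For correlated data, early stopping and explicit regularization have been compared in terms of risk, distance and objective value \citep{ali2019,allerbo2023,paik2025}. These comparisons support matching the stopping time with the inverse penalty, which here means matching it with the radius. They say nothing about which residuals vanish, since this is decided at scale $1/n$, far below the statistical error. We know of no result on the interpolated set of the flow for noisy, strongly correlated data.

Here we determine the size of this set for the periodic Gaussian kernel. Let $d(u)$ be the number of kernel eigenvalues that are at least $1/u$. For a smooth target, the numbers of interpolated observations are, to leading order,
\[
d(nt)\ \text{ for \KR{} with radius }t,\qquad d(\sqrt n\,t)\ \text{ for KSGF at time }t.
\]
Section \ref{sec:review} reviews the methods and states the model. Section \ref{sec:similar} gives three respects in which the methods agree, and Section \ref{sec:main} gives the main result. Our contributions are the following.
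\begin{itemize}
\item We find the number of observations interpolated by KSGF, with the exact leading constant, for all polynomial stopping times above $1/n$. Unlike the corresponding number for \KR, it depends on the smoothness of the target.
\item We show that the two methods have asymptotically the same degrees of freedom. Counting interpolated observations therefore underestimates those of KSGF by an explicit factor.
\item We show that $m$ arbitrary outliers move either path by $m/n$, up to logarithms. The standard worst-case bound is of order $mt$.
\end{itemize}
The proofs are given in Appendices \ref{sec:aux} and \ref{sec:proofs}. They use local empirical process bounds in the tradition of \citet{bahadur1966} and \citet{he2000}, and the leave-out method, which \citet{elkaroui2013} applied to robust regression and \citet{ma2020} to gradient descent.

\section{Review of Robust Kernel Regression}
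\label{sec:review}
Let $k$ be a kernel with reproducing kernel Hilbert space $\Hh$. For observations $(x_i,y_i)_{i=1}^n$, let $\K$ be the kernel matrix and $L(f)=\sum_i|y_i-f(x_i)|$. We write $\Sgn$ for the set-valued sign, with $\Sgn(0)=[-1,1]$, and call $s\in\R^n$ a \emph{sign vector} of $f$ if $s_i\in\Sgn(y_i-f(x_i))$ for all $i$.

\KR{} minimizes $\|\yv-\K\alphav\|^2_{\K^{-1}}$ subject to $\|\alphav\|_\infty\le t$. KSGF solves $\dot\alphav\in\Sgn(\yv-\K\alphav)$ from $\alphav=\bm0$. In terms of $f=\sum_i\alpha_ik(\cdot,x_i)$, the two fits satisfy
\begin{equation}
\label{eq:methods}
\fI_t=t\sum_is_i(t)k(\cdot,x_i),\qquad \frac{d}{dt}\fS_t=\sum_is_i(t)k(\cdot,x_i),
\end{equation}
where $s(t)$ is a sign vector of the respective fit. Thus $\fI_t$ minimizes $L(f)+\|f\|_\Hh^2/(2t)$, while $\fS$ is the gradient flow of $L$ in $\Hh$ \citep[Proposition 5.2]{allerbo2023}.

By \citet[Theorems 3.1 and 3.2]{brezis1973}, the flow $f_t$ is unique and Lipschitz in $t$, and has a right derivative $\dot f_t\in-\partial L(f_t)$ at every $t$. Moreover, $\|\dot f_t\|_\Hh$ is non-increasing and $\frac{d}{dt}L(f_t)=-\|\dot f_t\|_\Hh^2$. The sets of interpolated observations are
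\[
S^\infty(t)=\{i:\fI_t(x_i)=y_i\},\qquad S^{\mathrm{SGF}}(t)=\{i:\fS_t(x_i)=y_i\}.
\]
For diagonal $\K$, both equal $\{i:|y_i|\le t\K_{ii}\}$.

\subsection{The Model}
We work on the torus $(\R/2\pi\Z)^p$ with its uniform probability measure, whose $L^2$ norm is $\|\cdot\|_2$. The kernel is the periodic Gaussian kernel with a fixed bandwidth $\sigma$,
\[
k(x,x')=\sum_{l\in\Z^p}\exp\left(-\frac{|x-x'+2\pi l|^2}{2\sigma^2}\right)=\sum_{\omega\in\Z^p}\mu_\omega e_\omega(x)e_\omega(x').
\]
Here $e_\omega(x)=\cos(\omega\cdot x)+\sin(\omega\cdot x)$ is an orthonormal basis and $\mu_\omega=(\sigma/\sqrt{2\pi})^pe^{-\sigma^2|\omega|^2/2}$. We denote the coefficients of $f$ in this basis by $[f]_\omega$, so that $\|f\|_\Hh^2=\sum_\omega[f]_\omega^2/\mu_\omega$. Let $d(u)=\#\{\omega:\mu_\omega\ge1/u\}$. Counting lattice points gives, for $a>0$,
\begin{equation}
\label{eq:d}
d(n^a)=(1+o(1))\,\kappa\,(a\log n)^{p/2},\qquad\kappa=\frac{(2\pi/\sigma^2)^{p/2}}{\Gamma(p/2+1)}.
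\end{equation}

The following assumptions hold throughout.
\begin{itemize}
\item The $x_i$ are independent and uniform, and $y_i=\fs(x_i)+\varepsilon_i$.
\item The $\varepsilon_i$ are i.i.d.\ and independent of the inputs. They have median zero and a positive Lipschitz density $\rho$. This includes Gaussian and Cauchy noise. We put $w=2\rho(0)$.
\item The target $\fs$ belongs to $\Hh$ and has a smoothness exponent, that is, the limit
\[
\zeta=\lim_{u\to0}\frac{\log\sum_{\omega:\,\mu_\omega\le u}[\fs]_\omega^2}{2\log u}\in[1/2,\infty]
\]
exists. Trigonometric polynomials, including zero, have $\zeta=\infty$, and $k(\cdot,x)$ has $\zeta=1$.
\item The time, or radius, is $t=n^b$ for a fixed $b>-1$.
\end{itemize}
All limits are as $n\to\infty$. We put
\[
\gamma=\min\{1/2,\ \zeta(1+b)\}.
\]

\section{Similarities between Early Stopping and Explicit Regularization}
\label{sec:similar}
We first bound the effect of outliers on the whole path.

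\begin{prop}
\label{thm:stable}
There is a constant $C$ such that, with probability tending to one, the following holds for both methods. If any $m\le n/(\log n)^C$ observations are deleted or replaced by arbitrary ones, then the original path $\hat f$ and the new path $\hat f'$ satisfy
\[
\sup_{0\le u\le t}\|\hat f_u-\hat f'_u\|_\infty\le\frac{m(\log n)^C}{n}.
\]
\end{prop}
\begin{remark}
The usual stability arguments \citep{bousquet2002,hardt2016,bassily2020} give a bound of order $mt$ for every data set. Proposition \ref{thm:stable} gains a factor $nt$, up to logarithms, by using the noise in the clean sample. The outliers may be chosen after seeing that sample.
\end{remark}

The methods also obey the same error bound and have the same degrees of freedom. Let
\begin{equation}
\label{eq:chi}
\chi_\omega(u)=1-e^{-wnu\mu_\omega}\ \text{ for KSGF},\qquad\chi_\omega(u)=\frac{wnu\mu_\omega}{1+wnu\mu_\omega}\ \text{ for \KR}.
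\end{equation}
These are the spectral filters of kernel gradient flow and kernel ridge regression.

\begin{prop}
\label{thm:df}
Let $\hat f$ be either $\fS$ or $\fI$.
\begin{itemize}
\item[(a)] If $b\ge-1/2$, then $\|\hat f_t-\fs\|_\infty\le n^{-\gamma+o(1)}$ with probability tending to one.
\item[(b)] If $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$, then the degrees of freedom \citep{efron2004}, averaged over the inputs, are
\[
\frac1{\sigma_\varepsilon^2}\,\E\sum_{i=1}^n\varepsilon_i\hat f_t(x_i)=\sum_\omega\chi_\omega(t)+o(1)=(1+o(1))\,d(nt).
\]
\end{itemize}
\end{prop}

\section{The Number of Interpolated Observations}
\label{sec:main}
Our main result is that the agreement does not extend to the interpolated sets.

\begin{prop}
\label{thm:main}
The following limits hold in probability:
\[
\text{(a)}\quad\frac{|S^{\mathrm{SGF}}(t)|}{(\log n)^{p/2}}\to\kappa\,\max\{b+\gamma,0\}^{p/2},\qquad\qquad
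\text{(b)}\quad\frac{|S^\infty(t)|}{(\log n)^{p/2}}\to\kappa\,(b+1)^{p/2}.
\]
If $b+\gamma<0$, then $\Pb(S^{\mathrm{SGF}}(t)=\emptyset)\to1$.
\end{prop}

To leading order, KSGF at time $t$ thus interpolates as many observations as \KR{} does at radius $t/n^{1-\gamma}$. The delay $n^{1-\gamma}$ is never below $\sqrt n$. For every target with $\zeta\ge1$,
\[
\frac{|S^{\mathrm{SGF}}(t)|}{|S^\infty(t)|}\to\left(\frac{\max\{b+1/2,\,0\}}{b+1}\right)^{p/2},
\]
whatever the bandwidth and the noise density. At $t=1$ we have $\gamma=1/2$ for all targets in the model, and the ratio is $2^{-p/2}$.

\begin{remark}
By Propositions \ref{thm:df} and \ref{thm:main}, the count of interpolated observations estimates the degrees of freedom of \KR{} consistently, in line with \citet{li2007}. For KSGF it is inconsistent for every $b>-1$. For $b<-1/2$, the count is zero while the degrees of freedom diverge.
\end{remark}
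\begin{remark}
The mechanism can be described informally through the \emph{scores} $Z_\omega=\sum_is_ie_\omega(x_i)$. Changing a sign moves a score by order one. Tuning a score more finely than that takes a fractional sign, and hence an interpolated observation. In \KR, $Z_\omega=[f]_\omega/(t\mu_\omega)$ and $f$ is determined to within about $1/n$, so the finely tuned scores are those with $\mu_\omega\gg1/(nt)$. In KSGF, $Z_\omega=[\dot f]_\omega/\mu_\omega$, so they are those whose eigenvalue exceeds the speed of the fit. That speed is about $n^{-\gamma}/t$.
\end{remark}

\section{Conclusions}
We determined how many observations robust kernel regression fits exactly, under early stopping and under an explicit constraint. The two methods share their error bound, their degrees of freedom and their bound on the effect of outliers. The flow nevertheless interpolates with a delay of at least $\sqrt n$.

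The results concern the flow rather than a finite step size, and the counts grow only as a power of $\log n$. The proofs use the Fourier basis and the fast decay of the Gaussian eigenvalues. They do not cover the Mat\'ern kernels or the Gaussian kernel on a domain with boundary, and they do not describe the transition at $b+\gamma=0$ beyond leading order.

\appendix
\section{Auxiliary Results}
\label{sec:aux}
Throughout, $n$ is large. The constants $c,C>0$ may depend on the model and on a small fixed parameter $\delta$, but not on $n$. Both $X\lesssim Y$ and $X=\Ot(Y)$ mean $|X|\le(\log n)^CY$.

Choose an integer $R\asymp\sqrt{\log n}$ such that $\Omega=\{\omega:\max_l|\omega_l|\le R\}$ satisfies $\sum_{\omega\notin\Omega}\mu_\omega\le n^{-4b-20}$. Put $D=|\Omega|\asymp(\log n)^{p/2}$. For $J\subseteq\Omega$, let $V_J$ be the span of $\{e_\omega:\omega\in J\}$ and $\Pi_J$ the projection onto it, and write $\Pi=\Pi_\Omega$. The target and all fits below belong to $\F=\{f:\|f\|_\Hh\le n^{b+2}\}$. For $f\in\F$, and for differences of such functions, the Cauchy--Schwarz inequality gives
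\begin{equation}
\label{eq:tail}
\|f-\Pi f\|_\infty\le\sqrt2\sum_{\omega\notin\Omega}|[f]_\omega|\le n^{-6},\qquad\|f\|_\infty\le\sqrt{2D}\,\|\Pi f\|_2+n^{-6}.
\end{equation}
Let $\psi(z)=\E\sgn(z-\varepsilon_1)$. Since $\psi(0)=0$ and $\psi'=2\rho$ is bounded and Lipschitz,
\begin{equation}
\label{eq:psi}
|\psi(z)-\psi(z')-w(z-z')|\le C\max\{|z|,|z'|\}\,|z-z'|.
\end{equation}

We use the following standard fact twice. A finite family of vectors that spans at most $j$ dimensions has a subfamily of at most $j$ vectors that represents every member with coefficients in $[-1,1]$. This follows from Cramer's rule for a basis of maximal volume, and we call the subfamily a \emph{maximal volume basis}.

\subsection{Concentration and Anti-Concentration}
\begin{lemma}
\label{lem:uniform}
There is an event $\U$, with $\Pb(\U^c)\le n^{-D}$, on which the following hold for all $f,f'\in\F$, all their sign vectors $s,s'$, and all $\omega\in\Omega$.
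\begin{itemize}
\item[(a)] $\#\{i:|y_i-f(x_i)|\le z\}\lesssim1+nz$ for all $z\ge0$.
\item[(b)] $\sum_i(s_i-s_i')e_\omega(x_i)=-n[\psi(f-\fs)-\psi(f'-\fs)]_\omega+\Ot\big(1+\sqrt{n\|f-f'\|_\infty}\big)$.
\item[(c)] $\sum_is_ie_\omega(x_i)=-n[\psi(f-\fs)]_\omega+\Ot(\sqrt n)$.
\item[(d)] For every $h\in V_\Omega$, fewer than $2D$ indices satisfy $|y_i-h(x_i)|\le n^{-5}$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:tail}, $\F$ has a $1/n$-net in the supremum norm with at most $n^{CD}$ elements. For net points, the left sides of (a)--(c) are sums of bounded i.i.d.\ variables. In (a) the mean is at most $Cnz$. In (b) and (c) the means are the stated main terms, and the variances are at most $Cn\|f-f'\|_\infty$ and $n$.

Apply Bernstein's inequality with failure probability $\exp(-D\log^2n)$, and take a union bound over pairs of net points, $\omega\in\Omega$ and $z\in\{1/n,2/n,\dots,1\}$. Part (a) follows for all $f$ by enlarging $z$ by at most $2/n$. Moving a function to its nearest net point changes $\Ot(1)$ signs, by (a), and changes the main terms by $O(1)$. This gives (b) and (c).

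For (d), condition on the inputs and fix $2D$ indices. Let $I$ index a maximal volume basis of the corresponding vectors $(e_\omega(x_i))_{\omega\in\Omega}$. If some $h$ fits all $2D$ responses to within $n^{-5}$, then each of the at least $D$ responses outside $I$ lies in an interval of length $2(D+1)n^{-5}$ determined by $(y_i)_{i\in I}$. The total probability is at most $n^{2D}(CDn^{-5})^D\le n^{-2D}$.
\end{proof}

\begin{lemma}
\label{lem:anti}
Fix $\delta>0$, and let $x_1,x_2,\dots$ be independent and uniform.
\begin{itemize}
\item[(a)] If $h\in V_\Omega$ and $\|h\|_2=1$, then $\Pb(|h(x_1)|\le n^{-\delta})\le e^{-c\sqrt{\log n}}$.
\item[(b)] Let $\bm h=(h_1,\dots,h_r)$ be orthonormal functions in the span of $\{e_\omega:\omega\in\Omega,\ \omega_1\ne0\}$. For all $s\in\{-1,1\}^r$ and $z\in\R^r$,
\[
\Pb\Big(\Big|\sum_{i=1}^rs_i\bm h(x_i)-z\Big|\le n^{-2\delta}\Big)\le e^{-cr\sqrt{\log n}}.
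\]
\end{itemize}
\end{lemma}
\begin{proof}
The Tur\'an--Nazarov inequality \citep{nazarov1993} states that, for $g=\sum_{|l|\le R}c_le^{\mathrm ilx}$ and a subset $E$ of the circle with normalized measure $|E|>0$, we have $\sum_l|c_l|\le(C/|E|)^{2R}\sup_E|g|$, with an absolute constant $C$. Hence $\Pb(|g|\le z\max_l|c_l|)\le Cz^{1/(2R)}$.

For $h\in V_\Omega$, some complex Fourier coefficient has modulus $A\ge\|h\|_2/\sqrt D$. Applying the last bound to one variable at a time, and following this coefficient, gives $\Pb(|h|\le z^pA)\le Cpz^{1/(2R)}$. With $\theta=1/(4pR)$, we obtain
\begin{equation}
\label{eq:small}
\Pb(|h|\le z\|h\|_2)\le Cz^{2\theta},\qquad\E|h|^{-\theta}\le C\|h\|_2^{-\theta}.
\end{equation}
This proves (a).

For (b), regard $G=\sum_is_i\bm h(x_i)$ as a function of the first coordinates of $x_1,\dots,x_r$. Its Jacobian is $\mathcal J=|\det(\partial_1h_l(x_i))_{i,l}|$. For a unit vector $\nu$, we have $\|\nu\cdot\partial_1\bm h\|_2\ge1$, since $\partial_1e_\omega=\omega_1e_{-\omega}$. Write $\mathcal J$ as the product of the distances from each row to the span of the earlier rows. Conditioning successively and using \eqref{eq:small} gives $\E\mathcal J^{-\theta}\le C^r$, so that
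\[
\Pb(\mathcal J\le n^{-\delta r})\le(Cn^{-\delta\theta})^r.
\]

Now fix the other coordinates. In terms of the sines and cosines of the first coordinates, $G=z'$ is a system of $r$ equations of degree at most $R$ and $r$ equations of degree two. By B\'ezout's theorem, it has at most $(2R)^r$ solutions with $\mathcal J\ne0$. The area formula then gives
\[
\Pb(|G-z|\le n^{-2\delta},\ \mathcal J>n^{-\delta r})\le n^{\delta r}(2R)^r(2n^{-2\delta})^r=(4Rn^{-\delta})^r.
\]
Adding the two bounds proves (b).
\end{proof}

\subsection{Stability and Linearization}
We call $(Z_\omega)_{\omega\in\Z^p}$ an \emph{$m$-score} of $f$ if $|Z_\omega|\le2n$ for all $\omega$ and, for some sign vector $s$ of $f$,
\[
\Big|Z_\omega-\sum_is_ie_\omega(x_i)\Big|\le m\quad\text{for all }\omega\in\Omega.
\]
An \emph{$m$-path} is a continuous curve $(f_u)_{0\le u\le t}$ in $\F$, with $m$-scores $Z(u)$, such that
\[
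[f_u]_\omega=\mu_\omega\int_0^uZ_\omega\quad\text{(flow type)}\qquad\text{or}\qquad[f_u]_\omega=u\mu_\omega Z_\omega(u)\quad\text{(constrained type)}.
\]
By \eqref{eq:methods}, the two methods give $0$-paths. After $m$ observations are deleted or replaced, they give $3m$-paths with respect to the original sample.

The \emph{population path} $\bar f_u$ of either type is obtained by replacing $L$ with $n\int\Psi(f-\fs)$, where $\Psi(z)=\int_0^z\psi$. It is deterministic. With $B_u=\bar f_u-\fs$, its scores are $\bar Z_\omega(u)=-n[\psi(B_u)]_\omega$, so on $\U$ it is an $\Ot(\sqrt n)$-path.

The standard comparison of a convex gradient flow, or a penalized minimizer, with the minimizer $\fs$ gives $\|B_u\|_\Hh\le2\|\fs\|_\Hh$ and $n\int\Psi(B_u)\le\|\fs\|_\Hh^2/(2u)$. Since $\Psi(z)\ge cz^2$ on bounded sets, this and \eqref{eq:psi} give
\begin{equation}
\label{eq:pop}
\|B_u\|_2^2\le\frac C{1+nu},\qquad\bar Z_\omega(u)=-wn[B_u]_\omega+O\Big(\frac n{1+nu}\Big).
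\end{equation}

\begin{lemma}
\label{lem:stable}
There is a constant $C_0$ such that, on $\U$, any two $m$-paths $f,f'$ of the same type with $1\le m\le n/(\log n)^{C_0}$ satisfy $\sup_{u\le t}\|f_u-f_u'\|_\infty\lesssim m/n$.
\end{lemma}
\begin{proof}
Put $\Delta_u=f_u-f'_u$, $\epsilon=1/(D\log n)$ and $t_0=(D\log n)^3/n$.

\emph{Early times.} Sign vectors satisfy $\sum_i(s_i-s_i')\Delta_u(x_i)\le0$. By the Cauchy--Schwarz inequality and the choice of $\Omega$,
\[
\sum_\omega[\Delta_u]_\omega(Z_\omega-Z'_\omega)\le Cm\|\Delta_u\|_\Hh.
\]
The left side is $\frac12\frac d{du}\|\Delta_u\|_\Hh^2$ for the flow type and $\|\Delta_u\|_\Hh^2/u$ for the constrained type. In both cases $\|\Delta_u\|_\Hh\le Cmu$, so $\|\Delta_u\|_\infty\lesssim m/n$ for $u\le t_0$.

\emph{Later times.} Suppose that both curves are within $\epsilon$ of $\fs$, in the supremum norm, on an interval $[u_0,u_1]$. We combine Lemma \ref{lem:uniform}(b) with \eqref{eq:psi}, and absorb the square root by the inequality between arithmetic and geometric means. For $\omega\in\Omega$ this gives
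\begin{equation}
\label{eq:key}
Z_\omega-Z'_\omega=-wn[\Delta_u]_\omega+\eta_\omega,\qquad|\eta_\omega|\le Cn\epsilon\|\Delta_u\|_\infty+\Ot(m).
\end{equation}
Solving the resulting scalar equation, for either type, gives
\[
|[\Delta_u]_\omega|\le\|\Delta_{u_0}\|_\infty+\sup_{[u_0,u_1]}\frac{|\eta_\omega|}{wn}.
\]
Let $M=\sup_{[u_0,u_1]}\|\Delta_u\|_\infty$. Summing over $\Omega$ and using \eqref{eq:tail}, we get $M\le\sqrt2D\|\Delta_{u_0}\|_\infty+CD\epsilon M+\Ot(m/n)$. Since $D\epsilon\to0$,
\begin{equation}
\label{eq:propagate}
\sup_{[u_0,u_1]}\|\Delta_u\|_\infty\lesssim\|\Delta_{u_0}\|_\infty+m/n.
\end{equation}
For the flow type, this step uses only the differential equation on $[u_0,u_1]$.

\emph{Closeness to the target.} By \eqref{eq:tail} and \eqref{eq:pop}, $\|B_u\|_\infty\le\epsilon/2$ for $u\ge t_0$. Apply the two steps above to $f$ and $\bar f$, with $m+\Ot(\sqrt n)$ in place of $m$, up to the first time at which their distance is $\epsilon/2$. For large $C_0$ the resulting bound is below $\epsilon/2$, so there is no such time. The same holds for $f'$. Thus \eqref{eq:propagate} applies to $f$ and $f'$ on $[t_0,t]$.
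\end{proof}

From now on, $f_u$ is the path of one of the two methods, $s(u)$ is the sign vector in \eqref{eq:methods}, and $Z_\omega(u)=\sum_is_i(u)e_\omega(x_i)$. We put $\Xi_\omega=\sum_i\sgn(\varepsilon_i)e_\omega(x_i)$, which is $\Ot(\sqrt n)$ on $\U$ for $\omega\in\Omega$.

\begin{lemma}
\label{lem:linear}
On $\U$, for both methods, $\omega\in\Omega$ and $0<u\le t$,
\begin{align}
[B_u]_\omega&=-(1-\chi_\omega(u))[\fs]_\omega+\Ot(1/(nu)),\label{eq:bias}\\
[f_t-\bar f_t]_\omega&=\chi_\omega(t)\,\Xi_\omega/(wn)+O(n^{-1/2-c}),\label{eq:fluct}\\
Z_\omega(t)&=\bar Z_\omega(t)+(1-\chi_\omega(t))\,\Xi_\omega+O(n^{1/2-c}).\label{eq:score}
\end{align}
If $b\ge-1/2$, there is a deterministic $\mathcal E=n^{-\gamma+o(1)}$, with $\mathcal E\ge n^{-1/2}$, such that $\|f_u-\fs\|_\infty\le\mathcal E$ on $\U$ for all $u\in[t/8,t]$.
\end{lemma}
\begin{proof}
For $\lambda>0$ and non-increasing $\phi\ge0$, Chebyshev's integral inequality gives
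\begin{equation}
\label{eq:cheb}
\int_0^u\lambda e^{-\lambda(u-v)}\phi(v)\,dv\le\frac1u\int_0^u\phi(v)\,dv.
\end{equation}
Insert \eqref{eq:pop} into the equation for $[\bar f_u]_\omega$ and solve it, using \eqref{eq:cheb} with $\lambda=wn\mu_\omega$ for the flow. This gives \eqref{eq:bias}.

By Lemma \ref{lem:stable}, $\|f_u-\bar f_u\|_\infty\lesssim n^{-1/2}$. Both functions are therefore within $\Ot(\phi_u)$ of $\fs$, where $\phi_u=(1+nu)^{-1/2}+n^{-1/2}$. Lemma \ref{lem:uniform}(b) with $f'=\fs$, together with \eqref{eq:psi}, gives
\[
Z_\omega(u)-\bar Z_\omega(u)=\Xi_\omega-wn[f_u-\bar f_u]_\omega+\Ot\big(\sqrt{n\phi_u}\big).
\]
Both $\sqrt{\phi_t}$ and the average of $\sqrt{\phi_u}$ over $[0,t]$ are at most $n^{-c}$. Solving as before gives \eqref{eq:fluct}, and substituting back gives \eqref{eq:score}.

Finally, $1-\chi_\omega(u)\le1/(1+wnu\mu_\omega)$, and $|[\fs]_\omega|\le\mu_\omega^{\min\{\zeta,1\}}n^{o(1)}$ uniformly on $\Omega$. By \eqref{eq:tail} and \eqref{eq:bias}, for $u\in[t/8,t]$,
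\[
\|f_u-\fs\|_\infty\le n^{o(1)}\big(n^{-1/2}+(nt)^{-\min\{\zeta,1\}}\big).
\]
For $b\ge-1/2$, the right side is $n^{-\gamma+o(1)}$.
\end{proof}

\subsection{The Velocity of the Flow}
\begin{lemma}
\label{lem:speed}
The following hold for KSGF.
\begin{itemize}
\item[(a)] Almost surely, $\dot f_t(x_i)=0$ for all $i\in S^{\mathrm{SGF}}(t)$.
\item[(b)] Let $\gamma'=\gamma$ if $b\ge-1/2$, and $\gamma'=1/2$ otherwise. For every small $\delta>0$, there is a deterministic $\omega^*\in\Omega$ with $n^{-1-b-2\delta}\le\mu_{\omega^*}\le n^{-1-b-\delta}$ such that
\[
\Pb\big(|Z_{\omega^*}(t)|\ge n^{1-\gamma'-2\delta}\big)\to1.
\]
\item[(c)] If $b\ge-1/2$ and $v=\mathcal E/t$, then on $\U$ we have $|Z_\omega(t)|\lesssim v/\mu_\omega+\sqrt{v/\mu_\omega}$ for all $\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Fix the inputs and the responses. A zero of a residual at which its right derivative is nonzero is followed by an interval without zeros, so there are only countably many such times. The flow satisfies $f_t(\lambda\yv)=\lambda f_{t/\lambda}(\yv)$ for $\lambda>0$. The set of responses for which (a) fails therefore meets every ray in a countable set. It is Lebesgue null, and $\yv$ has a density.

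(b) The stated range contains eigenvalues, since consecutive eigenvalues of this size along a coordinate axis have ratio $n^{o(1)}$. In this range, $\chi_\omega(t)\to0$.

If $\gamma'=1/2$, take any $\omega^*$ in the range. The variable $\Xi_{\omega^*}$ is a sum of bounded, centered i.i.d.\ variables with variance one, and $\bar Z_{\omega^*}(t)$ is deterministic. By \eqref{eq:score} and the Berry--Esseen theorem, $|Z_{\omega^*}(t)|\ge\sqrt n/\log n$ with probability tending to one.

Otherwise $b\ge-1/2$ and $\gamma=\zeta(1+b)<1/2$, so $\zeta<1$. Take $\delta$ so small that $\gamma+\zeta\delta<1/2$. By the definition of $\zeta$, the sum of $[\fs]_\omega^2$ over the range is $n^{-2\gamma-2\zeta\delta+o(1)}$. It has at most $D$ terms, so some $\omega^*$ has $|[\fs]_{\omega^*}|=n^{-\gamma-\zeta\delta+o(1)}$. By \eqref{eq:pop}, \eqref{eq:bias}, \eqref{eq:score} and $1/t\le\sqrt n$,
\[
Z_{\omega^*}(t)=(1-o(1))\,wn[\fs]_{\omega^*}+\Ot(\sqrt n)
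\]
on $\U$, and the first term dominates.

(c) We first bound the speed in $\Hh$. By Lemma \ref{lem:uniform}(c), $|Z_\omega(t/8)|\lesssim n\mathcal E$ on $\Omega$. The speed is non-increasing and $L$ is convex, so for $u\ge t/4$,
\begin{equation}
\label{eq:Hspeed}
\frac t8\|\dot f_u\|_\Hh^2\le L(f_{t/8})-L(f_{t/4})\le\sum_\omega Z_\omega(t/8)[f_{t/4}-f_{t/8}]_\omega\lesssim n\mathcal E^2.
\end{equation}

Next we show that few signs change during a time $\tau=t/(n\mathcal E)\le t/\sqrt n$. Fix $\tau'\in[0,\tau]$ and put $\Delta_u=f_u-f_{u-\tau'}$ for $u\in[t/2,t]$. By \eqref{eq:Hspeed}, $\|\Delta_{t/2}\|_\Hh^2\lesssim t/n$. Both curves are within $\mathcal E\le\epsilon$ of $\fs$, so \eqref{eq:key} and \eqref{eq:propagate} apply to them with $m=1$. From \eqref{eq:tail} and \eqref{eq:key},
\begin{align*}
\frac12\frac d{du}\|\Delta_u\|_\Hh^2&\le-(w-CD\epsilon)n\|\Pi\Delta_u\|_2^2+\Ot(\|\Pi\Delta_u\|_2)+n^{-4}\\
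&\le-\frac{wn}2\|\Pi\Delta_u\|_2^2+\Ot(1/n).
\end{align*}
Integrating over $[t/2,t]$, we find a time $u_0$ at which $\|\Pi\Delta_{u_0}\|_2\lesssim1/n$. By \eqref{eq:tail} and \eqref{eq:propagate}, $\|\Delta_t\|_\infty\lesssim1/n$, uniformly in $\tau'$. Lemma \ref{lem:uniform}(a) now gives
\[
\sum_i|s_i(u)-s_i(t)|\lesssim1\qquad\text{for all }u\in[t-\tau,t].
\]

Finally, we compare $\dot f_t$ with the mean velocity $g=(f_t-f_{t-\tau})/\tau$, for which $\|g\|_\infty\lesssim1/(n\tau)=v$. For $u\in[t-\tau,t]$,
\[
\langle\dot f_u-\dot f_t,g\rangle_\Hh=\sum_i(s_i(u)-s_i(t))g(x_i)=\Ot(v).
\]
Averaging over $u$ gives $\|g\|_\Hh^2=\langle\dot f_t,g\rangle_\Hh+\Ot(v)$. Monotonicity of the speed and convexity give
\[
\|\dot f_t\|_\Hh^2\le\frac{L(f_{t-\tau})-L(f_t)}\tau\le\langle\dot f_{t-\tau},g\rangle_\Hh=\langle\dot f_t,g\rangle_\Hh+\Ot(v).
\]
Adding the two relations, we get $\|\dot f_t-g\|_\Hh^2\lesssim v$. The claim follows from
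\[
\mu_\omega|Z_\omega(t)|=|[\dot f_t]_\omega|\le\|g\|_\infty+\sqrt{\mu_\omega}\,\|\dot f_t-g\|_\Hh.\qedhere
\]
\end{proof}

\section{Proofs}
\label{sec:proofs}
\begin{proof}[Proof of Proposition \ref{thm:stable}]~\\
Both paths are $3m$-paths, so Lemma \ref{lem:stable} applies on $\U$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:df}]~\\
Part (a) is contained in Lemma \ref{lem:linear}. For (b), put $N_\omega=\sum_i\varepsilon_ie_\omega(x_i)$. Since $\bar f_t$ is deterministic,
\[
\E\sum_i\varepsilon_if_t(x_i)=\E\sum_\omega N_\omega[f_t-\bar f_t]_\omega.
\]
We have $\E N_\omega^2=n\sigma_\varepsilon^2$ and $\E N_\omega\Xi_\omega=n\E|\varepsilon_1|=nw\sigma_\varepsilon^2$. The frequencies outside $\Omega$ contribute $o(1)$, by \eqref{eq:tail}. On $\Omega$ we insert \eqref{eq:fluct}, whose main term contributes $\sigma_\varepsilon^2\sum_{\omega\in\Omega}\chi_\omega(t)$. Its remainder contributes $O(Dn^{-c})$ on $\U$. On $\U^c$ the remainder is bounded by a power of $n$ and contributes $o(1)$, because $\Pb(\U^c)\le n^{-D}$.

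Lastly, $\sum_{\omega\notin\Omega}\chi_\omega(t)=o(1)$. For every $\delta>0$, \eqref{eq:chi} shows that $\sum_\omega\chi_\omega(t)$ lies between $d(n^{1+b-\delta})-o(1)$ and $d(n^{1+b+\delta})+o(1)$. The claim follows from \eqref{eq:d}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:main}]~\\
Let $S$ be the interpolated set at $t$. Put $a=b+\gamma'$ for KSGF and $a=b+1$ for \KR. When $\gamma'\ne\gamma$, both $b+\gamma$ and $b+\gamma'$ are negative, so it suffices to prove the claims with $\gamma'$. Fix a small $\delta\in(0,1/12)$.

For a set $T$ of $O(D)$ indices, let $f^T$ and $Z^T$ be the path and the scores computed without the observations in $T$. They are independent of these observations. On $\U$, Lemmas \ref{lem:stable} and \ref{lem:uniform}(a) give, simultaneously for all such $T$ and all $\omega$,
\begin{equation}
\label{eq:leave}
\|f_t-f^T_t\|_\infty\le\Lambda/n,\qquad|Z_\omega(t)-Z_\omega^T(t)|\le\Lambda,
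\end{equation}
where $\Lambda$ is a fixed power of $\log n$.

\medskip
\emph{Upper bound for KSGF.} Let
\[
J=\{\omega:\mu_\omega\ge n^{-a-6\delta}\}\subseteq\Omega,\qquad j=|J|,\qquad r=\lfloor\delta j\rfloor+1,\qquad q=j+r.
\]
We show that $\Pb(|S|\ge q)\to0$. For $|T|=q$, put $W=\Pi_{\Omega\setminus J}\dot f_t^T$ and, if $W\ne0$,
\[
\Phi(x)=\big((e_\omega(x))_{\omega\in J},\ W(x)/\|W\|_2\big)\in\R^{j+1}.
\]
The components of $\Phi$ are orthonormal, and depend only on the observations outside $T$.

Suppose that $\U$ and the events in Lemma \ref{lem:speed}(a) and (b) hold, and that $T\subseteq S$. Since $\omega^*\in\Omega\setminus J$, \eqref{eq:leave} gives
\[
\|W\|_2\ge\mu_{\omega^*}|Z^T_{\omega^*}(t)|\ge\tfrac12n^{-a-4\delta},\qquad\|\dot f_t-\Pi_J\dot f_t-W\|_\infty\lesssim n^{-a-6\delta}.
\]
The function $\Pi_J\dot f_t+W$ equals $\nu\cdot\Phi$ for a vector with $|\nu|\ge\|W\|_2$, and $\dot f_t(x_i)=0$ for $i\in T$. Hence the following two events occur.
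\begin{itemize}
\item[(i)] $W\ne0$, and the vectors $\Phi(x_i)$, $i\in T$, are within $n^{-\delta}/(j+1)$ of a common hyperplane through the origin.
\item[(ii)] $|y_i-f_t^T(x_i)|\le\Lambda/n$ for all $i\in T$.
\end{itemize}
We bound their probability conditionally on the observations outside $T$, with no further reference to $\U$.

Under (i), project the vectors onto the hyperplane and take a maximal volume basis of the projections. This gives $I\subseteq T$, with $|I|\le j$, such that every $\Phi(x_i)$, $i\in T$, is within $n^{-\delta}$ of the span of $\{\Phi(x_l):l\in I\}$. For a fixed $I$, condition on $(x_l)_{l\in I}$ and choose a unit normal $\nu_I$ to this span. Then $\|\nu_I\cdot\Phi\|_2=1$, and at least $r$ further independent inputs satisfy $|\nu_I\cdot\Phi(x_i)|\le n^{-\delta}$. By Lemma \ref{lem:anti}(a) and a union bound over $I$, event (i) has probability at most $2^qe^{-cr\sqrt{\log n}}$.

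Given also the inputs in $T$, event (ii) has probability at most $(C\Lambda/n)^q$. There are at most $n^q$ sets $T$, and $q\le(1+1/\delta)r$. Therefore
\[
\Pb(|S|\ge q)\le o(1)+(C\Lambda)^qe^{-cr\sqrt{\log n}}\le o(1)+e^{r(C\log\log n-c\sqrt{\log n})}\to0.
\]
If $a<0$, we take $6\delta<-a$. Then $J$ is empty and $q=1$, so $\Pb(S=\emptyset)\to1$.

\medskip
\emph{Upper bound for \KR.} Define $J,j,r,q$ in the same way, and let $\Delta=f_t-f_t^T$. On $\U$, \eqref{eq:leave} gives $|[\Delta]_\omega|\le t\mu_\omega\Lambda$, so $\|\Delta-\Pi_J\Delta\|_\infty\lesssim n^{-1-6\delta}$. If $T\subseteq S$, then
\[
(y_i-f_t^T(x_i))_{i\in T}=(\Delta(x_i))_{i\in T}.
\]
This vector has length $\Ot(1/n)$, and is within $\Ot(n^{-1-6\delta})$ of a subspace of dimension at most $j$ that is determined by the inputs. Given the inputs and the other responses, its density is at most $C^q$. Multiplying by the volume of the admissible set and summing over $T$,
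\[
\Pb(|S|\ge q)\le o(1)+(\log n)^{Cq}n^{-6\delta r}\to0.
\]

\medskip
\emph{Lower bound for both methods.} We may assume that $a>6\delta$, which for KSGF implies $b>-1/2$. Now let
\[
J=\{\omega:\mu_\omega\ge n^{-a+6\delta},\ \omega_1\ne0\},\qquad j=|J|,\qquad r=\lceil\delta j\rceil,\qquad T=\{1,\dots,r\}.
\]
Then $j=(1-o(1))d(n^{a-6\delta})$ and $r\ge cD$. We show that $\Pb(|S|\le j-r)\to0$.

First, the scores on $J$ are determined to high accuracy by the observations outside $T$. For KSGF, $v=n^{-a+o(1)}$, so Lemma \ref{lem:speed}(c) gives $|Z_\omega(t)|\le n^{-3\delta+o(1)}$ on $J$, and we put $z_\omega=0$. For \KR, \eqref{eq:leave} gives
\[
|Z_\omega(t)-Z^T_\omega(t)|=\frac{|[f_t-f_t^T]_\omega|}{t\mu_\omega}\le\Lambda n^{-6\delta}
\]
on $J$, and we put $z_\omega=Z_\omega^T(t)$. In both cases, on $\U$,
\begin{equation}
\label{eq:pinned}
\Big(\sum_{\omega\in J}(Z_\omega(t)-z_\omega)^2\Big)^{1/2}\le n^{-2\delta}.
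\end{equation}

Second, the pattern $\pi=(\sgn(y_i-f_t(x_i)))_{i\notin T}$, with entries in $\{-1,0,1\}$, belongs to a short list. Let $N=\{i\notin T:|y_i-f_t^T(x_i)|\le\Lambda/n\}$. On $\U$, $|N|\le\Lambda'$ for a fixed power $\Lambda'$ of $\log n$. Let $\mathcal P$ be empty if $|N|>\Lambda'$. Otherwise, let it consist of the patterns with the following two properties.
\begin{itemize}
\item Outside $N$, $\pi_i=\sgn(y_i-f_t^T(x_i))$.
\item For some $h\in V_\Omega$, fewer than $2D$ indices in $N$ have $|y_i-h(x_i)|\le n^{-5}$, and $\pi_i=\sgn(y_i-h(x_i))$ at the other indices in $N$.
\end{itemize}
The list depends only on the observations outside $T$. On $\U$ it contains the true pattern, by \eqref{eq:tail}, \eqref{eq:leave} and Lemma \ref{lem:uniform}(d) with $h=\Pi f_t$. An arrangement of $M$ hyperplanes in $\R^D$ has at most $(2M+1)^D$ faces. Applying this to the hyperplanes $h(x_i)=y_i\pm n^{-5}$, $i\in N$, gives
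\[
|\mathcal P|\le(4\Lambda'+1)^D\,3^{2D}\le(\log n)^{CD}.
\]

Third, no pattern with few zeros is likely to satisfy \eqref{eq:pinned}. On $\U$ we have $|S|<2D$, so exchangeability gives $\Pb(S\cap T\ne\emptyset)\le\Pb(\U^c)+2Dr/n\to0$. For each $\pi\in\mathcal P$ with at most $j-r$ zeros, choose orthonormal functions $\bm h=(h_1,\dots,h_r)$ in $V_J$ that vanish at every $x_i$ with $\pi_i=0$. This choice uses only the observations outside $T$.

Suppose that $\U$ holds, that $S\cap T=\emptyset$, and that $\pi$ is the true pattern. Then $s_i(t)\in\{-1,1\}$ for $i\in T$. In the identity $\sum_\omega[h_l]_\omega Z_\omega(t)=\sum_is_i(t)h_l(x_i)$, the terms with $i\in S$ vanish. Hence \eqref{eq:pinned} implies
\[
\Big|\sum_{i\in T}s_i(t)\bm h(x_i)+\sum_{i\notin T}\pi_i\bm h(x_i)-\sum_{\omega\in J}z_\omega[\bm h]_\omega\Big|\le n^{-2\delta}.
\]
For a given $\pi$, the last two sums depend only on the observations outside $T$. Condition on these, apply Lemma \ref{lem:anti}(b), and take a union bound over $\pi$ and the $2^r$ choices of signs on $T$. Since $r\ge cD$,
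\[
\Pb(|S|\le j-r)\le o(1)+(\log n)^{CD}\,2^r\,e^{-cr\sqrt{\log n}}\to0.
\]

\medskip
For both methods, with probability tending to one, we thus have $|S|\le(1+\delta)d(n^{a+6\delta})$ and, if $a>6\delta$, also $|S|\ge(1-2\delta)d(n^{a-6\delta})$. Letting $\delta\to0$ and using \eqref{eq:d} completes the proof.
\end{proof}

\end{document}
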